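# Sharp Worst-Case Rates for Stochastic Approximation with Step Size $c/t$ and a Lipschitz, Exponentially Stable Mean Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the rate of convergence of stochastic approximation (SA) with step size $c/t$. The mean field is assumed only to be $L$-Lipschitz and globally exponentially stable, with rate $\gamma<L$ and overshoot $\mu>1$. The noise is a martingale difference sequence whose conditional variance grows at most quadratically. For $c<1/(2\gamma)$ we determine the worst almost sure error up to a random constant factor. It is $t^{-\gamma c}$ if $c<1/(2L)$, it is $t^{-\gamma c}\mu^{\ln^* t}$ if $c=1/(2L)$, and otherwise it is $t^{-\gamma c}(\ln t)^\beta$ with an explicit $\beta>0$. At $c=1/(2\gamma)$ it is
$$t^{-1/2}\exp\Big((1+o(1))\sqrt{(h/\gamma)\ln t}\Big),\qquad h=\frac{L^2-\gamma^2}{2L}\ln\mu .$$
As $c\downarrow 1/(2\gamma)$, the worst-case constant in the $1/t$ mean-square bound grows exponentially, and we find its leading exponent. A single planar field, which is not differentiable at its zero, attains all these bounds under i.i.d. Gaussian noise. The same field shows that a quantitative converse Lyapunov theorem, proved here, has the best possible exponent.

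## 1 Introduction

Suppose a zero of $f:\mathbb R^d\to\mathbb R^d$ is to be located from noisy evaluations. The SA algorithm of Robbins and Monro [2] is
$$\theta_{t+1}=\theta_t+\alpha_t\big(f(\theta_t)+\xi_{t+1}\big),\qquad t\ge1, \tag{1}$$
where $\alpha_t>0$ is a deterministic step size and $\xi_{t+1}$ is the measurement error.

Gladyshev [3] proved both boundedness and convergence of (1) for passive $f$. Borkar and Meyn [4] did so under a stability condition on a scaling limit of $f$. Vidyasagar [1] extended Gladyshev's martingale argument to Lipschitz fields for which $\dot\theta=f(\theta)$ is globally exponentially stable, subject to a condition on the second derivatives of $f$. His main tool is a converse theorem that provides a Lyapunov function with bounded Hessian. Its construction, adapted from Corless and Glielmo [5], uses a rate $\kappa$ strictly below the rate $\gamma$ of the ODE.

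We ask how far this theory can be improved. In particular, can the gap between $\kappa$ and $\gamma$ be closed, so that the algorithm inherits the full rate of its ODE?

For $\alpha_t=c/t$, the full rate is $t^{-\gamma c}$. For fields that are smooth at the zero, under standard noise conditions, the behavior is classical [6, 7, 8]. The error is $O(t^{-\gamma c})$ when $2\gamma c<1$, and at most $t^{-1/2}(\ln t)^{1/2+o(1)}$ when $2\gamma c=1$. These results rely on linearization. That tool is unavailable when $f$ has a kink at its zero, as can happen when $f$ involves a maximum.

We show that the second-derivative condition of [1] is not needed for convergence, but that the classical rates then fail. The reason is that a solution of the ODE pays the overshoot $\mu$ only once, whereas noise can make the algorithm pay it repeatedly. We determine how often this can happen. We also show that the gap between $\kappa$ and $\gamma$ cannot be closed in the converse theorem, even under all the hypotheses of [1].

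Section 2 states the results and compares them with earlier work. Section 3 contains the proofs. Section 4 gives two explicit examples, and Section 5 lists some open questions.

## 2 Statements of Main Results

### 2.1 List of Assumptions

We place the zero of $f$ at the origin, write $|\cdot|$ for the Euclidean norm, and write $s(\tau,\theta)$ for the flow of $\dot\theta=f(\theta)$. The initial point $\theta_1$ is deterministic, and $\mathcal F_t=\sigma(\xi_2,\dots,\xi_t)$. Fix $0<\gamma<L$ and $\mu>1$.

**(F1)** $f(0)=0$, and $f$ is globally Lipschitz with constant $L$.

**(F2)** $|s(\tau,\theta)|\le\mu e^{-\gamma\tau}|\theta|$ for all $\tau\ge0$ and all $\theta$.

**(F3)** $f\in C^2$, and $\sup_\theta|\theta|\,\|\nabla^2f_i(\theta)\|<\infty$ for each $i$.

**(N1)** $\mathbb E(\xi_{t+1}\mid\mathcal F_t)=0$ and $\mathbb E(|\xi_{t+1}|^2\mid\mathcal F_t)\le\sigma^2(1+|\theta_t|^2)$.

**(N2)** The $\xi_t$ are i.i.d. standard Gaussian vectors.

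The upper bounds use (N1). The lower bounds use its special case (N2).

### 2.2 Restatement of Vidyasagar's Theorem

**Theorem 1** ([1]). *Suppose (F1)–(F3) and (N1) hold. If $\sum\alpha_t^2<\infty$, then $\{\theta_t\}$ is almost surely bounded. If also $\sum\alpha_t=\infty$, then $\theta_t\to0$ almost surely.*

### 2.3 Preliminaries

For $\kappa>0$, let $M_f(\kappa)$ be the infimum of those $M$ for which some $V\in C^1(\mathbb R^d)$ satisfies
$$V(0)=0,\quad V(\theta)\ge|\theta|^2,\quad \langle\nabla V,f\rangle\le-2\kappa V,\quad \nabla V\text{ is }2M\text{-Lipschitz}. \tag{2}$$
Thus $M_f(\kappa)$ measures the Hessian bound needed to certify the rate $\kappa$. Put
$$\lambda_\pm=L\pm\gamma,\qquad \lambda=\Big(\frac1{\lambda_+}+\frac1{\lambda_-}\Big)^{-1},\qquad h=\lambda\ln\mu .$$
For $\alpha_t=c/t$, put $\rho=1/(2c)-\gamma$. When $0<\rho<\lambda_-$, put
$$Q=\frac{1+\rho/\lambda_+}{1-\rho/\lambda_-},\qquad \beta=\frac{\ln\mu}{\ln Q}.$$
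Let $\ln^*t$ be the number of logarithms needed to bring $t$ down to at most $1$. Define $R_c(t)$ as follows.

| Range of $\rho$ | Range of $c$ | $R_c(t)$ |
|---|---|---|
| $\rho>\lambda_-$ | $c<\frac1{2L}$ | $t^{-\gamma c}$ |
| $\rho=\lambda_-$ | $c=\frac1{2L}$ | $t^{-\gamma c}\mu^{\ln^*t}$ |
| $0<\rho<\lambda_-$ | $\frac1{2L}<c<\frac1{2\gamma}$ | $t^{-\gamma c}(\ln t)^\beta$ |
| $\rho=0$ | $c=\frac1{2\gamma}$ | $t^{-1/2}\exp\sqrt{(h/\gamma)\ln t}$ |

We shall use Chung's lemma [6]: if $v_t\ge0$ and $v_{t+1}\le(1-p/t)v_t+q/t^2$ for all large $t$, where $p>1$ and $q\ge0$, then $\limsup tv_t\le q/(p-1)$.

### 2.4 Theorem Statements

**Theorem 2.** *Under (F1) and (F2) there is $C=C(L,\mu,\gamma,d)$ such that*
$$M_f(\kappa)\le C(\gamma-\kappa)^{-2}\exp\frac{2h}{\gamma-\kappa},\qquad 0<\kappa<\gamma .$$

**Theorem 3.** *Suppose (F1), (F2) and (N1) hold, and $\alpha_t=c/t$.*

1. *If $c<1/(2\gamma)$, then $\limsup|\theta_t|/R_c(t)<\infty$ almost surely.*
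2. *If $c=1/(2\gamma)$, then almost surely $|\theta_t|\le R_c(t)\exp(O(\ln\ln t))$.*
3. *If $c>1/(2\gamma)$, then, with $C=C(L,\mu,\gamma,d)$,*
$$\limsup_{t\to\infty}t\,\mathbb E|\theta_t|^2\le C\sigma^2c\,|\rho|^{-4}e^{2h/|\rho|}.$$

The next theorem is the main result.

**Theorem 4.** *For every $0<\gamma<L$ and $\mu>1$ there is a positively homogeneous field $f:\mathbb R^2\to\mathbb R^2$ satisfying (F1) and (F2) with the following properties. In items 1–3, (N2) holds, $\alpha_t=c/t$, and $\theta_1$ is arbitrary.*

1. *If $c<1/(2\gamma)$, then $\liminf|\theta_t|/R_c(t)>0$ almost surely.*
2. *If $c=1/(2\gamma)$, then almost surely $|\theta_t|\ge R_c(t)\exp(-O((\ln\ln t)^2))$.*
3. *As $c\downarrow1/(2\gamma)$,*
$$\limsup_{t\to\infty}t\,\mathbb E|\theta_t|^2=\exp\frac{2h+o(1)}{|\rho|}.$$
4. *There is $C<\infty$ such that, for all $\kappa<\gamma$ sufficiently close to $\gamma$,*
$$M_f(\kappa)\ge C^{-1}(\gamma-\kappa)^2\exp\frac{2h}{\gamma-\kappa}.$$

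### 2.5 Discussion of the Theorems

**The rates.** The field in Theorem 4 does not depend on $c$, and the almost sure lower bounds hold at all large times. Every solution of its ODE satisfies
$$e^{-\gamma\tau}|\theta|\le|s(\tau,\theta)|\le\mu e^{-\gamma\tau}|\theta|.$$
So the extra factors in $R_c$ have no counterpart in the ODE, unlike the logarithms caused by Jordan blocks in [8].

The overshoot is essential. If $\mu=1$, then $V=|\theta|^2$ satisfies (2) with $\kappa=\gamma$. The mean-square error at the critical gain is then $O(t^{-1}\ln t)$, and above that gain its asymptotic constant is at most $\sigma^2c^2/(2\gamma c-1)$.

**Earlier rate bounds.** Karandikar and Vidyasagar [9] obtain almost sure polynomial rates by the martingale method. Chen and Maguluri [10] survey mean-square bounds for contractive maps, which need not be smooth. Such bounds depend on the decay certified by a chosen Lyapunov function. Theorems 3 and 4 concern the decay of the ODE itself. The first row of the table is the regime in which a single ODE solution tracks the iterates forever. That mechanism is due to Benaïm [11], and we claim no novelty for it. The other rows describe what happens when such tracking fails.

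**Converse theorems.** Jagt and Peet [14] characterize decay rates exactly by Lyapunov functions on which no Hessian bound is imposed. Zhao, Zhao and Gan [13] show that, for certain polynomial systems with fixed $\mu>1$, the worst-case degree of a polynomial Lyapunov function on a ball is $\exp\Theta(L/\gamma)$. Our bounds concern the Hessian for one fixed system as $\kappa\uparrow\gamma$, and identify the constant in the exponent.

**Borrowed ideas.** Taking a supremum over perturbed trajectories and then smoothing is standard in converse theory; see [15]. Coupling radial growth to an angle that is confined along ODE solutions also appears in [13, Section 3]. Noise-induced rotation past a half-stable point [17] and logarithmic passage times near saddles [12] are known effects.

## 3 Proofs of the Theorems

The letter $C$ denotes a constant that may change from line to line. We write $u\asymp v$ if $C^{-1}v\le u\le Cv$.

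### 3.1 Proof of Theorem 2

Put
$$\kappa'=\kappa+\frac{(\gamma-\kappa)^2}{2\gamma},\quad T=\frac{\ln\mu}{\gamma-\kappa'},\quad K_0=\exp\frac{(L^2-\kappa'^2)T}{2L},\quad K=\mu K_0 .$$
Since $1/(\gamma-\kappa')\le1/(\gamma-\kappa)+1/\gamma$, we have $K\le Ce^{h/(\gamma-\kappa)}$.

A *broken trajectory* $x$ on $[0,\tau]$ starts from $\theta$ and follows the ODE, apart from finitely many jumps $u_i$ at times $\tau_i\in[0,\tau]$. Its cost is $J=\sum_i e^{\kappa'\tau_i}|u_i|$.

Suppose first that $\tau\le T$. Let $m=\min\{\tau,(L+\kappa')T/(2L)\}$, and let $y$ be the ODE solution with $y(m)=x(m)$. Split $J=J_1+J_2$ according to whether $\tau_i\le m$ or $\tau_i>m$. Gronwall's inequality, applied backward and forward from $m$, gives
$$|y(0)-\theta|\le e^{(L-\kappa')m}J_1\le K_0J_1,\qquad e^{\kappa'\tau}|x(\tau)-y(\tau)|\le e^{(L+\kappa')(\tau-m)}J_2\le K_0J_2 .$$
Since $\mu e^{-(\gamma-\kappa')\tau}\ge1$, (F2) yields
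$$e^{\kappa'\tau}|x(\tau)|\le\mu e^{-(\gamma-\kappa')\tau}(|\theta|+K_0J).$$
The prefactor equals $1$ at $\tau=T$. Cutting an arbitrary broken trajectory into pieces of length $T$ and a remainder, we get $e^{\kappa'\tau}|x(\tau)|\le\mu|\theta|+KJ$.

Let $W(\theta)$ be the supremum of $e^{\kappa'\tau}|x(\tau)|-KJ$ over all $\tau\ge0$ and all broken trajectories from $\theta$. Then $|\theta|\le W(\theta)\le\mu|\theta|$. Prepending a jump shows that $W$ is $K$-Lipschitz. Prepending an ODE segment shows that $W(s(\tau,\theta))\le e^{-\kappa'\tau}W(\theta)$. Hence $\langle\nabla W,f\rangle\le-\kappa'W$ almost everywhere.

Let $U$ have a smooth even density supported in the unit ball. Set
$$\delta=\frac{\kappa'-\kappa}{2KL}\le\frac14,\qquad p=\theta+\delta|\theta|U,\qquad \tilde W(\theta)=\mathbb EW(p).$$
Then $|\theta|\le\tilde W(\theta)\le2\mu|\theta|$, the first bound by Jensen's inequality. Away from the origin $\tilde W$ is smooth, and
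$$\nabla\tilde W(\theta)=\mathbb E\big[\nabla W(p)+\delta\langle U,\nabla W(p)\rangle\,\theta/|\theta|\big]. \tag{3}$$
Consequently $|\nabla\tilde W|\le2K$ and
$$\langle\nabla\tilde W,f\rangle\le-\kappa'\tilde W+2KL\delta|\theta|\le-\kappa\tilde W .$$

Write (3) as an integral of $\nabla W(p)$ against a kernel in $p$. The $\theta$-derivative of this kernel is bounded by $C(\delta|\theta|)^{-d-1}$ and is supported in a ball of radius $\delta|\theta|$. So $\|\nabla^2\tilde W\|\le CK/(\delta|\theta|)$.

Thus $V=\tilde W^2$ is $C^1$ on $\mathbb R^d$, and away from the origin
$$\|\nabla^2V\|\le8K^2+CK/\delta\le CK^2(\gamma-\kappa)^{-2}.$$
It satisfies (2) with the asserted $M$. ∎

Under (N1), any $V$ satisfying (2) obeys
$$\mathbb E(V(\theta_{t+1})\mid\mathcal F_t)\le\big(1-2\kappa\alpha_t+M(L^2+\sigma^2)\alpha_t^2\big)V(\theta_t)+M\sigma^2\alpha_t^2. \tag{4}$$
Suppose $\sum\alpha_t^2<\infty$. Taking expectations gives $\sup_t\mathbb E|\theta_t|^2<\infty$. As in [1], the Robbins–Siegmund theorem [16] shows that, almost surely, $V(\theta_t)$ converges and $\sum\alpha_tV(\theta_t)<\infty$. Hence Theorem 1 holds without (F3).

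### 3.2 Proof of Theorem 3

For item 3, take $\kappa=1/(2c)+\rho^2/(2\gamma)$. Then $1/(\gamma-\kappa)\le1/|\rho|+1/\gamma$. Apply Chung's lemma to the expectation of (4), with $p\uparrow2\kappa c$. This gives
$$\limsup t\,\mathbb E|\theta_t|^2\le \frac{M\sigma^2c^2}{2\kappa c-1}=\frac{M\sigma^2c\gamma}{\rho^2},$$
and Theorem 2 completes the proof of this item.

For items 1 and 2, divide the iteration into blocks of ODE time close to one. For large $n$ put
$$t_n=\lceil e^{n/c}\rceil,\qquad \varepsilon_n=e^{-n/(2c)},\qquad x_n=\theta_{t_n},\qquad X_n=e^{\gamma n}x_n .$$
Block $n$ consists of the steps $t_n\le t<t_{n+1}$. Over this block, $\sum\alpha_t=1+O(\varepsilon_n^2)$ and $\sum\alpha_t^2\asymp\varepsilon_n^2$. Define
$$w_n=\varepsilon_n^{-1}\max_{t_n\le t<t_{n+1}}\Big|\sum_{i=t_n}^t\alpha_i\xi_{i+1}\Big| .$$
Doob's inequality gives $\mathbb Ew_n^2\le C$. By the Borel–Cantelli lemma, almost surely $w_n+|x_n|\le n$ for all large $n$.

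Let $\tau(t)=\sum_{i=t_n}^{t-1}\alpha_i$. Along $s(\cdot,x_n)$, the local Euler error at step $i$ is at most $C\alpha_i^2|x_n|$. The discrete Gronwall inequality therefore gives, for $t_n\le t\le t_{n+1}$,
$$|\theta_t-s(\tau(t),x_n)|+|x_{n+1}-s(1,x_n)|\le C(\varepsilon_nw_n+\varepsilon_n^2|x_n|). \tag{5}$$

Put $\Phi_n(X)=e^{\gamma(n+1)}s(1,e^{-\gamma n}X)$. Almost surely, for all large $n$,
$$X_{n+1}=\Phi_n(X_n)+E_n,\qquad |E_n|\le Cne^{-\rho n}.$$
The maps $\Phi_n$ and $\Phi_n^{-1}$ have Lipschitz constants at most $e^{\lambda_+}$ and $e^{\lambda_-}$, respectively. By (F2), a composition of consecutive $\Phi_n$ multiplies norms by at most $\mu$.

For $n\le m\le N$, compare $(X_j)$ with the error-free orbit through $X_m$. Their distance is at most $B$ on $[n,m]$ and at most $F$ on $[m,N]$, where
$$B=\sum_{i=n}^{m-1}e^{\lambda_-(i+1-n)}|E_i|,\qquad F=\sum_{i=m}^{N-1}e^{\lambda_+(N-1-i)}|E_i| .$$
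It follows that
$$\max_{n\le j\le N}|X_j|\le\mu|X_n|+(\mu+1)B+F. \tag{6}$$
When $0\le\rho<\lambda_-$, summing the geometric series gives
$$B\le Cm\,e^{(\lambda_--\rho)m-\lambda_-n},\qquad F\le CNe^{\lambda_+N-(\lambda_++\rho)m}. \tag{7}$$

We apply (6) on consecutive windows $[n,N]=[n_k,n_{k+1}]$, beginning at a large index. If $B+F=O(\mu^k/k^2)$ on the $k$th window, then induction gives $|X_j|=O(\mu^k)$ on that window.

*Case $\rho>\lambda_-$.* Take $m=N\to\infty$. Then $B$ stays bounded and $F=0$, so $(X_j)$ is bounded.

*Case $\rho=\lambda_-$.* Take $m=N=\lfloor e^{\rho n/2}\rfloor$. Then $B\le Cm^2e^{-\rho n}\le C$ and $F=0$. The numbers $v_k=\rho n_k/4$ satisfy $v_{k+1}\ge e^{v_k}$, so $k\le\ln^*n_k+O(1)$. Hence $|X_j|=O(\mu^{\ln^*j})$.

*Case $0<\rho<\lambda_-$.* Take
$$m=\Big\lfloor\frac{\lambda_-n-\ln n}{\lambda_--\rho}\Big\rfloor,\qquad N=\Big\lfloor\frac{(\lambda_++\rho)m-\ln n}{\lambda_+}\Big\rfloor .$$
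Then $B+F\le C$ by (7), and $n_{k+1}=Qn_k+O(\ln n_k)$. The relative errors in this recursion are summable, so $n_k\asymp Q^k$. Hence $|X_j|=O(j^\beta)$.

*Case $\rho=0$.* For large $k$ put $v_k=k\ln\mu-4\ln k$. Take $m-n=\lfloor v_k/\lambda_-\rfloor$ and $N-m=\lfloor v_k/\lambda_+\rfloor$. Then
$$n_k=\frac{k^2\ln\mu}{2\lambda}+O(k\ln k),$$
and (7) gives $B+F=O(\mu^k/k^2)$. Hence $\ln|X_j|\le\sqrt{2hj}+O(\ln j)$.

Finally, for $t$ in block $n$ we have $n=c\ln t+O(1)$, and (5) gives $|\theta_t|\le Ce^{-\gamma n}(|X_n|+ne^{-\rho n})$. Items 1 and 2 follow. ∎

### 3.3 Proof of Theorem 4

#### 3.3.1 Construction of the field

Consider planar systems given in polar coordinates by
$$\dot r=(a(\varphi)-\gamma)r,\qquad \dot\varphi=b(\varphi), \tag{8}$$
with $a,b$ Lipschitz and $2\pi$-periodic. Call the field *one-way* if $a(0)=0$, $b>0$ outside $2\pi\mathbb Z$, and, for some $\lambda_\pm>0$,
$$b(\varphi)=\max\{\lambda_+\varphi,-\lambda_-\varphi\}+O(\varphi^2)\quad(\varphi\to0),\qquad G:=\exp\int_0^{2\pi}\frac ab\,d\varphi>1 .$$

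The ratio $a/b$ is bounded. So $A(\varphi)=\int_0^\varphi a/b$ is Lipschitz, and $A(\varphi+2\pi)=A(\varphi)+\ln G$. Along a solution, $\ln r+\gamma\tau-A(\varphi)$ is constant, and $\varphi$ never crosses a multiple of $2\pi$. A one-way field is therefore globally Lipschitz and globally exponentially stable with rate $\gamma$.

We shall prove the lower bounds for every one-way field, with $\lambda,h,Q,\beta,R_c$ computed from its own $\lambda_\pm$ and with $G$ in place of $\mu$. The row of the table is selected by $\rho$. First we construct a one-way field that satisfies (F1) and (F2) and has $\lambda_\pm=L\pm\gamma$ and $G=\mu$.

Fix a smooth $\chi\ge0$ supported in $[\pi/2,3\pi/2]$ with $\int\chi=\ln\mu$. For $0<\omega\le1$ and $0\le\varphi\le2\pi$, put
$$b(\varphi)=\omega\min\big\{(L+\gamma)(1-e^{-\varphi/\omega}),\ (L-\gamma)(1-e^{-(2\pi-\varphi)/\omega})\big\},\qquad a=\chi b .$$
This field is one-way with the required parameters. Since $A'=\chi\ge0$, the quantity $e^{\gamma\tau}r$ is nondecreasing along each solution and grows by a factor of at most $\mu$. Thus (F2) holds.

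In the orthonormal polar frame, the Jacobian of $f$ is almost everywhere
$$\begin{pmatrix}a-\gamma&a'-b\\ b&a+b'-\gamma\end{pmatrix}.$$
On both branches of the minimum, $|b'-\gamma|=L-b/\omega\ge\gamma$. Outside $[\pi/2,3\pi/2]$, the norm of the Jacobian is therefore at most $L-b/\omega+b\le L$. On $[\pi/2,3\pi/2]$, the Jacobian tends uniformly to $-\gamma I$ as $\omega\to0$. Hence (F1) holds for small $\omega$, which we now fix.

#### 3.3.2 Proof of item 4

Let $V$ satisfy (2). Since $V\ge0$, we have $|\nabla V|^2\le4MV$. So $W=\sqrt V$ is $\sqrt M$-Lipschitz, and $|\theta|\le W(\theta)\le\sqrt M|\theta|$. Following the ODE for time $T$ multiplies $W$ by at most $e^{-\kappa T}$. A jump of size at most $2\delta|\theta|$ multiplies it by at most $1+2\delta\sqrt M$.

Follow (8) from angle $\delta$ to angle $2\pi-\delta$. This takes time $T\le\lambda^{-1}\ln(1/\delta)+C$. For small $\delta$, in the field just constructed, it multiplies $r$ by $\mu e^{-\gamma T}$. Now rotate by $2\delta$ and repeat. Comparing $r$ with $W$ after $k$ repetitions, and letting $k\to\infty$, gives
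$$1+2\delta\sqrt M\ge\mu e^{-(\gamma-\kappa)T}. \tag{9}$$
Choose $\delta$ so that $\lambda^{-1}\ln(1/\delta)+C+1=\ln\mu/(\gamma-\kappa)$. Then the right side of (9) is at least $1+\gamma-\kappa$, and $\delta\asymp e^{-h/(\gamma-\kappa)}$. Item 4 follows.

#### 3.3.3 Two lemmas

For the rest of the proof, $f$ is any one-way field and (N2) holds. Let $\rho_0=\min\{\gamma,\lambda_+\}/2$. Constants may depend on $f$ and $c$, but they are uniform over $-\rho_0\le\rho\le0$.

Keep the block notation of Section 3.2, and put
$$z_n=\ln(|x_n|/\varepsilon_n)=\ln|X_n|+\rho n,\qquad \delta_n=e^{-z_n}w_n+\varepsilon_n^2 .$$
Thus $z_n$ measures the error against the noise level, and $\delta_n$ measures the relative perturbation in block $n$.

Let $\Psi$ be the time-one map of $\dot\varphi=b(\varphi)$. Lift the angles of the $x_n$ to $\mathbb R$ by choosing $\varphi_{n+1}$ nearest to $\Psi(\varphi_n)$. Put $I_n=\ln|X_n|-A(\varphi_n)$. By (5), whenever $\delta_n$ is below a small constant,
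$$|\varphi_{n+1}-\Psi(\varphi_n)|+|I_{n+1}-I_n|\le C\delta_n. \tag{10}$$
Note that $\Psi(\varphi)\ge\varphi$, and that $A(\varphi')\ge A(\varphi)-C$ whenever $\varphi'\ge\varphi-1$.

**Lemma 1.** *For each $Z$ there is $p>0$ such that $\mathbb P(z_{n+1}\ge Z\mid\mathcal F_{t_n})\ge p$ for all large $n$.*

*Proof.* Let $L'$ be a Lipschitz constant of $f$, and fix $\tau_0\in(0,1)$ with $L'\tau_0e^{L'\tau_0}\le1/10$. Choose a final segment $[t',t_{n+1})$ of block $n$ whose step sizes sum to a number in $[\tau_0/2,\tau_0]$. Over this segment, $v^2:=\sum\alpha_t^2\asymp\varepsilon_n^2$.

Let $S=\sum\alpha_t\xi_{t+1}$ over the segment, and let $S^*$ be the largest norm of its partial sums. By Gronwall's inequality,
$$|x_{n+1}-\theta_{t'}-S|\le(|\theta_{t'}|+S^*)/10 .$$
Let $u$ be a unit vector with $\theta_{t'}=|\theta_{t'}|u$. The partial sums have the law of a sampled planar Brownian motion. By scaling and rotation invariance, the event $\{\langle S,u\rangle\ge Kv,\ S^*\le2Kv\}$ has conditional probability at least some $p(K)>0$. On this event $|x_{n+1}|\ge Kv/2$. Take $K$ large. ∎

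The next lemma bounds the duration of one turn around the origin. Write $\rho^+=\max\{\rho,0\}$.

**Lemma 2.** *There are constants $\varphi_*>0$, $Z_0$ and $C$ with the following property. Let $n$ be large, let $z:=z_n\ge Z_0$, and normalize $\varphi_n\in[-\varphi_*,2\pi-\varphi_*)$. Suppose either that $0\le\rho\le\lambda_-$, or that $-\rho_0\le\rho<0$ and $|\rho|z\le h$. Let $n'$ be the first $j>n$ with $\varphi_j\ge2\pi-\varphi_*$. Then, given $\mathcal F_{t_n}$, with probability at least $1-z^{-2}$,*
$$\sum_{j=n}^{n'-1}\delta_j\le C(e^{-z/3}+\varepsilon_n^2)\qquad\text{and}\qquad n'-n\le\Delta(z),$$
*where*
$$\Delta(z)=\frac{\lambda_-\,z}{\lambda(\lambda_--\rho^+)}+C\ln^2z\quad\text{if }\rho<\lambda_-,\qquad \Delta(z)=Ce^{4z}\quad\text{if }\rho=\lambda_- .$$

*Proof.* We condition on $\mathcal F_{t_n}$ throughout. We fix $\varphi_*$ small, then $C_0,C_1,J$ large, and finally take $z$ and $n$ large. Put $\ell=\lceil C_0\ln z\rceil$ and
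$$D=\begin{cases}\lceil z/(\lambda_--\rho^+)\rceil+2\ell^2,&\rho<\lambda_-,\\ \lceil e^{4z}\rceil,&\rho=\lambda_-,\end{cases}\qquad N=n+D+\Big\lceil\frac{z+\rho^+D+C_1}{\lambda_+}\Big\rceil .$$
Then $N+J-n\le\Delta(z)$ for a suitable $C$.

*Step 1: The perturbations are small.* Let $H$ be the event that $w_j\le e^{z/2}(j-n+1)$ for all $j\ge n$. By Chebyshev's inequality, $\mathbb P(H^c)\le Ce^{-z}$. Put
$$\bar\delta_j=C_2e^{-z/2}(j-n+1)e^{-\rho(j-n)}+\varepsilon_j^2 .$$
Then
$$\sum_{j=n}^{N+J}\bar\delta_j\le C(e^{-z/3}+\varepsilon_n^2). \tag{11}$$
For $\rho>0$ this holds even for the infinite sum. For $\rho\le0$ it holds because $N+J-n=O(z)$ and $|\rho|z\le h$.

On $H$ we have $\delta_j\le\bar\delta_j$ for $n\le j\le N+J$, by induction. Indeed, if this holds before time $j$, then (10) and (11) give $\varphi_j\ge\varphi_n-1$ and $|I_j-I_n|\le1$. Hence $z_j\ge z+\rho(j-n)-\ln C_2$ for a suitable $C_2$ depending only on $A$. This gives the bound at time $j$.

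In particular, on $H$ the angle never drops by more than $\varphi_*/2$ during $[n,N+J]$.

*Step 2: Reduction to a narrow cone.* The function $\Psi(\varphi)-\varphi$ has a positive minimum on $[\varphi_*/2,2\pi-\varphi_*]$. So if $H$ occurs and $\varphi_j\ge\varphi_*$ for some $j\in[n,N]$, then $n'\le j+J$, and both conclusions hold. It remains to bound the probability of
$$H_0=H\cap\{\varphi_j<\varphi_*\text{ for all }n\le j\le N\}.$$

On $H_0$ we have $|\varphi_j|\le2\varphi_*$. Put $\vartheta=\exp(-\min\{\lambda_+,\lambda_-\}/2)$. By (10) and the form of $b$ near zero, the negative and positive parts of the angle satisfy
$$\varphi_{j+1}^-\le\vartheta\varphi_j^-+C\bar\delta_j,\qquad \varphi_j^+\le\vartheta\varphi_{j+1}^++C\bar\delta_j .$$
Iterating the first inequality forward and the second backward gives
$$|\varphi_j|\le\varphi_*(\vartheta^{j-n}+\vartheta^{N-j})+C\sum_{i=n}^{N-1}\vartheta^{|i-j|}\bar\delta_i .$$
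By (5), every iterate in block $j$ has angle at most $C(|\varphi_j|+\bar\delta_j)$ in absolute value.

Let $y$ denote the second Cartesian coordinate. Near the positive horizontal axis,
$$f_2+\gamma y=r(a\sin\varphi+b\cos\varphi)=\max\{\lambda_+y,-\lambda_-y\}+O(|\varphi||y|).$$
Consequently there are *deterministic* numbers $\eta_j\ge0$, with
$$\sum_{j=n}^{N-1}\eta_j\le C\Big(\varphi_*+\sum_{j=n}^{N-1}\bar\delta_j\Big)\le\min\{1,\lambda_+,\lambda_-\},$$
such that on $H_0$, for $t$ in block $j$,
$$f_2(\theta_t)\ge-\gamma y_t+\max\{(\lambda_+-\eta_j)y_t,\ -(\lambda_--\eta_j)y_t\}. \tag{12}$$

*Step 3: Comparison with Gaussian recursions.* Let $\zeta_t$ be the second coordinate of $\xi_t$. For $n\le m\le n+D$, define
$$y^{(m)}_{t_n}=y_{t_n},\qquad y^{(m)}_{t+1}=(1+\alpha_tk_t)y^{(m)}_t+\alpha_t\zeta_{t+1}.$$
Here $k_t=-\gamma-\lambda_-+\eta_j$ in blocks $j<m$, and $k_t=-\gamma+\lambda_+-\eta_j$ in blocks $j\ge m$. Since $1+\alpha_tk_t>0$, (12) and induction give $y_{t_N}\ge y^{(m)}_{t_N}$ on $H_0$, simultaneously for all $m$.

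The sums $\sum\eta_j$ and $\sum\varepsilon_j^2$ are bounded. Thus a product of the factors $1+\alpha_tk_t$ over $i$ consecutive blocks is $\asymp e^{-(\gamma+\lambda_-)i}$ before $m$, and $\asymp e^{(\lambda_+-\gamma)i}$ after $m$. Let $P_m$ be the product over blocks $m,\dots,N-1$. Solving the recursion gives
$$\Gamma_m:=\frac{y^{(m)}_{t_N}}{P_m\varepsilon_m}=g_m+\sum_{j=n}^{N-1}\Gamma_{m,j},\qquad |g_m|\le Ce^{z-(\lambda_--\rho)(m-n)}.$$
Here $g_m$ is deterministic. Each $\Gamma_{m,j}$ is a centered Gaussian variable depending only on the noise in block $j$, with standard deviation
$$\asymp e^{-(\lambda_--\rho)(m-j)}\quad(j<m),\qquad \asymp e^{-(\lambda_++\rho)(j-m)}\quad(j\ge m). \tag{13}$$

Suppose $H_0$ occurs and $\Gamma_m\ge1$ for some $m\le n+D$. Then
$$|X_N|\ge e^{\gamma N}P_m\varepsilon_m\ge C^{-1}e^{\lambda_+(N-m)-\rho m}.$$
On the other hand, $|I_N-I_n|\le1$ and both angles are small, so $|X_N|\le C|X_n|=Ce^{z-\rho n}$. Together these give
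$$\lambda_+(N-m)\le z+\rho(m-n)+C,$$
with $C$ independent of $C_1$. This contradicts the definition of $N$ once $C_1>C$. Hence
$$H_0\subseteq\{\Gamma_m<1\text{ for all }n\le m\le n+D\}. \tag{14}$$

*Step 4: The case $\rho<\lambda_-$.* For $1\le i\le\ell$ put
$$m_i=n+\lceil z/(\lambda_--\rho^+)\rceil+(2i-1)\ell .$$
Then $|g_{m_i}|\le C_3$ for a constant $C_3$. The sums $\sum_{m_i-\ell\le j<m_i+\ell}\Gamma_{m_i,j}$ use disjoint sets of blocks. They are therefore independent centered Gaussians, and by (13) their variances are bounded below. Each exceeds $C_3+2$ with probability at least some $p_0>0$.

The sum of the remaining terms $\Gamma_{m_i,j}$ has variance at most $Ce^{-2q\ell}$, where $q=\min\{\lambda_--\rho,\lambda_++\rho\}>0$. By (14) and Chebyshev's inequality,
$$\mathbb P(H_0)\le(1-p_0)^\ell+C\ell e^{-2q\ell}\le z^{-3}$$
when $C_0$ is large.

*Step 5: The case $\rho=\lambda_-$.* Factor out the product over the blocks before $m$. This gives
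$$\Gamma_m=q_m(u+U_m)+T_m,$$
where $q_m\asymp1$ is deterministic and $u=y_{t_n}/\varepsilon_n\ge-e^z$. The process $U_m$ starts from $U_n=0$ and has independent centered Gaussian increments of variance $\asymp1$, one per block. The term $T_m=\sum_{j\ge m}\Gamma_{m,j}$ is independent of the blocks before $m$ and has variance at most $C$.

Embed $(U_m)$ in a Brownian motion. The index $n+D$ corresponds to a time of order $e^{4z}$. By the reflection principle, the Brownian motion reaches $3e^z$ by that time, except with probability $O(e^{-z})$. By the strong Markov property, it is still above $2e^z$ at the next sampling time, except with probability $O(e^{-2z})$.

At the first $m$ with $U_m\ge2e^z$, we have $\Gamma_m\ge C^{-1}e^z+T_m$. This is at least $1$ except with conditional probability $O(e^{-2z})$. So $\mathbb P(H_0)\le Ce^{-z}$ by (14).

In both cases $\mathbb P(H^c)+\mathbb P(H_0)\le z^{-2}$. ∎

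#### 3.3.4 Proof of items 1 and 2

Let $\rho\ge0$. Suppose $z_{n_0}\ge Z$, where $n_0$ and $Z$ are large. We first show that the asserted bound holds with conditional probability at least $1/2$.

If $\rho>\lambda_-$, Step 1 above applies on the whole interval $[n_0,\infty)$. With probability at least $1/2$, it gives $|X_j|\ge C^{-1}|X_{n_0}|$ for all $j\ge n_0$.

If $\rho\le\lambda_-$, apply Lemma 2 repeatedly, and let $n_k$ be the end of the $k$th turn. Since $\Psi$ is increasing and fixes $2\pi\mathbb Z$, a successful $k$th turn ends within $\varphi_*$ of $2\pi k$. As long as the applications succeed and the total variation of $I_j$ is at most $1$,
$$|z_{n_k}-z_{n_0}-\rho(n_k-n_0)-k\ln G|\le C. \tag{15}$$
In particular $z_{n_k}\ge Z+k\ln G-C$.

For large $Z$ and $n_0$, this lower bound has two consequences. The variations $C(e^{-z_{n_k}/3}+\varepsilon_{n_k}^2)$ sum to at most $1$, so the induction continues. The failure probabilities $z_{n_k}^{-2}$ sum to at most $1/2$. Thus, with probability at least $1/2$, every application succeeds, and
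$$|X_j|\ge C^{-1}|X_{n_0}|G^k\qquad(n_k\le j<n_{k+1}).$$
It remains to count the turns.

*Case $\rho=\lambda_-$.* By (15), $z_{n_{k+1}}\le\exp(5z_{n_k})$. So $v_k=10z_{n_k}$ satisfies $v_{k+1}\le e^{v_k}$. Since $n_k=O(z_{n_k})$, we get $\ln^*n_{k+1}\le k+O(1)$. Hence $\liminf|X_j|G^{-\ln^*j}>0$.

*Case $0<\rho<\lambda_-$.* We have
$$1+\frac{\rho\lambda_-}{\lambda(\lambda_--\rho)}=Q,$$
so (15) gives $z_{n_{k+1}}\le Qz_{n_k}+C\ln^2z_{n_k}$. This implies first that $\ln z_{n_k}=O(k)$, and then that $z_{n_k}=O(Q^k)$. Hence $n_k=O(Q^k)$ and $\liminf|X_j|j^{-\beta}>0$.

*Case $\rho=0$.* Here $z_{n_k}=k\ln G+O(1)$. Summing the bounds $\Delta(z_{n_i})$ gives
$$n_{k+1}\le\frac{k^2\ln G}{2\lambda}+O(k\ln^2k).$$
Hence $\ln|X_j|\ge\sqrt{2hj}-O(\ln^2j)$.

In every case, $|x_j|/\varepsilon_j$ grows faster than any power of $j$. Since $w_j\le j$ eventually, (5) shows that $|\theta_t|\asymp|x_j|$ throughout block $j$, for large $j$. Substituting $j=c\ln t+O(1)$ gives the bound in item 1 or item 2.

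Let $\mathcal E$ be the event that this asymptotic bound holds. By Lemma 1 and the above, $\mathbb P(\mathcal E\mid\mathcal F_{t_n})\ge p/2$ for all large $n$. By Lévy's zero–one law, the left side converges almost surely to $\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=1$.

#### 3.3.5 Proof of item 3

Fix $\eta\in(0,1)$. For $\rho<0$ put $z^\dagger=(1-\eta)h/|\rho|$. If $|\rho|$ is small, then
$$|\rho|\Delta(z)\le(1-\eta/2)\ln G\qquad(Z_0\le z\le z^\dagger).$$
Run the preceding induction, stopping as soon as $z_{n_k}\ge z^\dagger$. Up to that time, (15) gives
$$z_{n_k}\ge Z+k(\eta/2)\ln G-C.$$
So $Z$ can be chosen depending on $\eta$ but not on $\rho$. On success, the level $z^\dagger$ is reached within $C_\eta/|\rho|$ turns, each lasting at most $C/|\rho|$ blocks.

Together with Lemma 1, this shows that for every large $n$,
$$\mathbb P\big(z_j\ge z^\dagger\text{ for some }j\in[n,n+C_\eta\rho^{-2}]\big)\ge p/2,$$
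where $p$ does not depend on $\rho$. Since $t_j|\theta_{t_j}|^2\ge e^{2z_j}$, averaging over this range of $j$ yields
$$\limsup_{t\to\infty}t\,\mathbb E|\theta_t|^2\ge C_\eta^{-1}\rho^2e^{2(1-\eta)h/|\rho|}.$$
As $\eta$ is arbitrary, this is the lower bound in item 3. The upper bound is item 3 of Theorem 3. ∎

## 4 Illustrative Examples

**Example 1 (a piecewise linear field).** Let
$$f(x,y)=\big(-x-y,\ \min\{x,\max(0,-2y)\}\big).$$
Then $f(\theta)=-\theta+g(\theta)$, where $g(x,y)=(-y,\min\{x+y,|y|\})$. The quantity $r^2b=xg_2+y^2$ equals either $x^2+xy+y^2$, or $x|y|+y^2$ with $x\ge0$. It vanishes only on the nonnegative horizontal axis. Thus $\gamma=\lambda_+=\lambda_-=1$.

To find $G$, follow the orbit of $g$ that leaves $(1,0)$ upward. It runs along $x+y=1$ to $(0,1)$. It then follows $\dot x=-y$, $\dot y=x+y$ for time $\sqrt3\pi$, and reaches $e^{\sqrt3\pi/2}(2,-1)/\sqrt3$. Finally it approaches the axis with $x-y$ constant. So the field is one-way, with
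$$G=\sqrt3\,e^{\sqrt3\pi/2}\approx26.3 .$$

Every nonzero ODE solution decays like $e^{-\tau}$, up to constant factors. Nevertheless, under (N2), Section 3.3.4 shows that almost surely, for all large $t$,
$$|\theta_t|\ge t^{-1/3}(\ln t)^{2.97}\quad\text{if }\alpha_t=\frac1{3t},\qquad |\theta_t|\ge t^{-1/2}e^{1.27\sqrt{\ln t}}\quad\text{if }\alpha_t=\frac1{2t}.$$

**Example 2 (a field satisfying all the hypotheses of Theorem 1).** For $\theta\in\mathbb R^4$ with first coordinate $x>0$, write $\theta=(x,xv)$ with $v\in\mathbb R^3$. Choose smooth cutoffs $\psi,\chi$ with values in $[0,1]$. Let $\psi(v)$ have compact support and equal $1$ on $[-7,7]^3$. Let $\chi(x)$ equal $0$ for $x\le1$ and $1$ for $x\ge2$. Define $f$ by
$$\dot x=(-\gamma+\chi\psi\sin^2v_1)x,\qquad \dot v=\chi\psi\,(\sin v_1\cos v_2,\ -\cos v_1\sin v_2,\ \sin v_1),$$
and by $f(\theta)=-\gamma\theta$ for $x\le1$.

This field is $C^\infty$, and outside a compact set it agrees with a smooth field homogeneous of degree one. So it is globally Lipschitz and satisfies (F3).

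The sign of $\sin v_1$ is constant along each solution, so $v_3$ is monotone. Hence
$$\int\chi\psi\sin^2v_1\,d\tau\le\int|\dot v_3|\,d\tau\le\operatorname{diam}\operatorname{supp}\psi .$$
Also $|\theta|\asymp x$ when $v\in\operatorname{supp}\psi$, and $v$ is constant otherwise. Therefore (F2) holds with rate $\gamma$ and some $\mu$.

Start at $v=(\delta,\pi/2,0)$ with $\delta$ small and $x$ large. The product $\sin v_1\sin v_2=\sin\delta$ is conserved, and $|\dot v_1|=(\sin^2v_1-\sin^2\delta)^{1/2}$. So $(v_1,v_2)$ is periodic, with period
$$T=2\int_\delta^{\pi-\delta}\frac{du}{\sqrt{\sin^2u-\sin^2\delta}}=4\ln(1/\delta)+O(1).$$
Over one period, $v_3$ increases by exactly $2\pi$, as the substitution $w=\cos u$ shows. Moreover
$$\int_0^T\sin^2v_1\,d\tau\ge\int_0^T\sin v_1\,|\dot v_1|\,d\tau=4\cos\delta .$$

Now change $v_1$ from $\delta$ to $-\delta$. This is a jump of size at most $2\delta|\theta|$. The mirrored orbit gives the same gain in $x$ and returns $v_3$ to $0$. These two stages can be repeated any prescribed number of times, provided the initial $x$ is large enough to keep $x\ge2$. Initially $W\le\sqrt M|\theta|\le2\sqrt M\,x$, so the argument for (9) gives
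$$1+2\delta\sqrt M\ge\exp\big(4\cos\delta-(\gamma-\kappa)T\big).$$

Take $\delta=\exp(-1/(2(\gamma-\kappa)))$. The right side tends to $e^2>3$ as $\kappa\uparrow\gamma$. Therefore
$$M_f(\kappa)\ge e^{1/(\gamma-\kappa)}$$
for all $\kappa<\gamma$ sufficiently close to $\gamma$. In particular, no function satisfies (2) with $\kappa=\gamma$. Thus (F3) does not prevent exponential growth of the Hessian bound.

## 5 Conclusions and Future Work

For Lipschitz, globally exponentially stable fields and step size $c/t$, the numbers $L,\mu,\gamma$ determine the worst-case rate of SA. Below the critical gain our bounds match up to random constants. At the critical gain they differ by a factor $\exp(O((\ln\ln t)^2))$, and the exact second-order term remains to be found.

The field in Theorem 4 has kinks along rays. We do not know the sharp rates for fields that satisfy the bound in (F3) away from the origin but are not differentiable there. Likewise, Example 2 shows that $\ln M_f(\kappa)$ can have order $1/(\gamma-\kappa)$ under (F3), but it does not identify the best constant in that smaller class.
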